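# A One-Step Proof of the Oracle Inequality for SLOPE

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the oracle inequality of Su, Srinath and Krishnamurthy for SLOPE, their estimator selection rule for off-policy evaluation. The proof chooses one index and applies the triangle inequality twice. It does not split into cases according to the position of the oracle index, and it never examines why the rule stopped. The idea is to show that confidence intervals overlap by placing the mean of one estimator, rather than the true parameter, inside all of them.

## 1 Introduction

An off-policy estimator predicts the value of a policy from data gathered by a different one. Such estimators usually have a parameter that trades bias against variance. Tuning it is difficult because the data reveal much about the variance and little about the bias.

Su et al. (2020) address this with SLOPE, which scans increasingly narrow confidence intervals for as long as they have a common point. Their main theorem bounds the error of the selected estimator by $6(1+\kappa^{-1})$ times the best error bound in the family, where $\kappa$ limits how quickly the intervals shrink.

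In this paper we give a simpler proof of that theorem, for the same rule and under the same assumptions. The original proof has two steps: it shows that the scan reaches a reference index, and then that this index is nearly optimal. We choose a reference index that is nearly optimal *by definition*, so the second step disappears. The true parameter may lie outside the interval at our index, so the usual argument for the first step fails. However, the mean of the estimator at that index lies in its own interval and in every earlier one, and this is enough.

**Related work.** SLOPE is an instance of Lepski's principle (Lepskii, 1991; Lepski and Spokoiny, 1997), in the interval-intersection form used by Goldenshluger and Nemirovski (1997). The proof of Su et al. follows Mathé (2006). The estimate that ends our proof, which bounds the error once a reference index has been reached, is the standard one from this literature. Comparing the means of estimators with each other is also a familiar device; see, for example, Goldenshluger and Lepski (2011).

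The closest works are Tucker and Lee (2021), who remove the condition involving $\kappa$ and modify the rule, and Lee et al. (2022, Appendix E.2), who give the simplest earlier proof we know. That proof treats separately the cases where the selected index falls before and after the oracle index. These authors deserve the credit for the fact that $\kappa$ is unnecessary. Our contribution is the argument, which we compare with the earlier ones in Section 4.

## 2 Setup

Let $\theta^\star\in\mathbb R$ be unknown, and let $\hat\theta_1,\dots,\hat\theta_M$ be estimates of it, with means $\bar\theta_j:=\mathbb E\hat\theta_j$. Each index $j\in[M]:=\{1,\dots,M\}$ has an unknown bias bound $b_j\ge0$ and a known confidence width $c_j\ge0$. The widths may depend on the data. Su et al. write these as $\mathrm{B}(j)$ and $\mathrm{CNF}(j)$.

The goal is to select an estimate whose error is at most a constant multiple of $\min_i\{b_i+c_i\}$.

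## 3 General Development

**Validity and monotonicity.** The first assumption says that $b_j$ and $c_j$ bound the two parts of the error. The second says that the estimators are ordered along the tradeoff.

**Assumption 1 (Validity).** We have $|\bar\theta_j-\theta^\star|\le b_j$ for all $j$, and the event
$$\mathcal E:=\{|\hat\theta_j-\bar\theta_j|\le c_j\text{ for all }j\in[M]\}$$
has probability at least $1-\delta$.

**Assumption 2 (Monotonicity).** We have $b_1\le\dots\le b_M$ and $c_1\ge\dots\ge c_M$.

Su et al. also assume that, for some $\kappa>0$,
$$\kappa c_j\le c_{j+1}\qquad\text{for all }j<M.\tag{1}$$
We use (1) only to express our bound in their form.

**The SLOPE procedure.** The rule returns $\hat\theta_{\hat i}$, where
$$I(j):=[\hat\theta_j-2c_j,\ \hat\theta_j+2c_j],\qquad \hat i:=\max\Big\{k\in[M]:\ \bigcap_{j\le k}I(j)\ne\emptyset\Big\}.$$

For intuition, suppose we want to compete with index $i$. The means $\bar\theta_1,\dots,\bar\theta_i$ are within $2b_i$ of each other, so an interval $I(j)$ with $j\le i$ and $c_j\ge2b_i$ contains all of them. The first narrower interval still contains its own mean. The scan therefore reaches either index $i$ or an interval of width $O(b_i)$, and after that the estimate cannot move far.

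**Theoretical analysis.** The second part of the following statement is Theorem 1 of Su et al. (2020). Proofs are in Appendix A.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$|\hat\theta_{\hat i}-\theta^\star|\le\min_i\{11b_i+5c_i\}.$$
*If (1) also holds, then on the same event*
$$|\hat\theta_{\hat i}-\theta^\star|\le6(1+\kappa^{-1})\min_i\{b_i+c_i\}.$$

The constant 11 suffices for the theorem of Su et al. Two further lines, which do distinguish the two positions of $\hat i$, give the best possible constant. They also give a version of the mean squared error bound of Su et al.

**Corollary 2 (Sharp constant and MSE bound).** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$|\hat\theta_{\hat i}-\theta^\star|\le5\min_i\{b_i+c_i\}.$$
*For $\delta<1/2$, the constant 5 cannot be reduced. If moreover all $b_j,c_j$ are deterministic, and $\theta^\star$ and all $\hat\theta_j$ lie in $[0,R]$, then*
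$$\mathbb E(\hat\theta_{\hat i}-\theta^\star)^2\le50\min_i\{b_i^2+c_i^2\}+R^2\delta.$$

## 4 Discussion

The earlier proofs are not long, so we spell out which steps have been removed.

Su et al. take as reference the last index with $b_j\le c_j$, so that $\theta^\star$ lies in every interval up to that point. They must then compare this index with the oracle index, which takes two cases and condition (1). Their reference index is also undefined when $b_1>c_1$. Our whole argument corresponds to their first step, and our index always exists.

The two-case approach, taken by Lee et al. (2022), can be reconstructed in our notation as follows. Let $i$ be the oracle index. If $\hat i\ge i$, the overlap of $I(\hat i)$ and $I(i)$ bounds the error. If $\hat i<i$, one studies the test that failed. Helly's theorem on the line gives a disjoint pair of intervals, which must be $I(\hat i+1)$ and some $I(j)$ with $j\le\hat i$. Bounding the distance between their centers from above and below gives $c_j+c_{\hat i+1}<b_j+b_{\hat i+1}$. Monotonicity turns this into $c_{\hat i}<2b_i$, and a second error estimate finishes the case. In our proof, the single inclusion (2) below replaces the case split, the extraction of a disjoint pair, the two-sided comparison and the second error estimate.

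Since we use only the triangle inequality, Theorem 1 holds with the same proof for estimators in any Banach space, with closed balls in place of intervals. This covers, for example, vector-valued rewards. The disjoint-pair argument does not carry over, because three discs in the plane can meet pairwise without having a common point.

## Appendix A Proofs

**Proof of Theorem 1.** Work on $\mathcal E$ and fix any $i\in[M]$. Let $m$ be the first index with
$$c_m\le 2b_i+c_i.$$
The index $i$ satisfies this condition, so $m$ exists and $m\le i$. For $j<m$ we have $b_j\le b_m\le b_i$ and $c_j>2b_i$, so
$$|\bar\theta_m-\hat\theta_j|\ \le\ |\bar\theta_m-\theta^\star|+|\theta^\star-\bar\theta_j|+|\bar\theta_j-\hat\theta_j|\ \le\ 2b_i+c_j\ \le\ 2c_j.\tag{2}$$
Thus $\bar\theta_m$, which lies in $I(m)$, also lies in every earlier interval. By the definition of $\hat i$, it follows that $\hat i\ge m$ and that $I(\hat i)$ meets $I(m)$. Hence
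$$\begin{aligned}|\hat\theta_{\hat i}-\theta^\star|&\le|\hat\theta_{\hat i}-\hat\theta_m|+|\hat\theta_m-\bar\theta_m|+|\bar\theta_m-\theta^\star|\\&\le(2c_{\hat i}+2c_m)+c_m+b_m\ \le\ 5c_m+b_i\ \le\ 11b_i+5c_i.\end{aligned}\tag{3}$$
This proves the first claim.

The second claim follows because $11\le6(1+\kappa^{-1})$ for $\kappa\le1$. (A value $\kappa>1$ is degenerate: (1) and monotonicity then force all widths to be equal, so the term $5c_m+b_i$ in (3) is already $5c_i+b_i$.) $\qquad\blacksquare$

**Proof of Corollary 2.** Work on $\mathcal E$, with $i$ and $m\le\hat i$ as above. If $\hat i\le i$, the error is at most $b_{\hat i}+c_{\hat i}\le b_i+c_m\le3b_i+c_i$. Otherwise $I(\hat i)$ meets $I(i)$, and (3) with $i$ in place of $m$ bounds the error by $5c_i+b_i$. Both bounds are at most $5(b_i+c_i)$.

For sharpness, take $M=2$, $\theta^\star=0$, $c_1=c_2=1$, $b_1=0$ and $b_2=5$. Let $\hat\theta_1$ be uniform on $\{-1,1\}$ and let $\hat\theta_2=5$. Both assumptions hold, as does (1) for every $\kappa\le1$, and $\min_i\{b_i+c_i\}=1$. With probability $1/2$ the intervals are $[-1,3]$ and $[3,7]$. Then $\hat i=2$ and the error is 5.

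Finally, the squared error is at most $25(b_i+c_i)^2\le50(b_i^2+c_i^2)$ on $\mathcal E$, for every $i$. It is at most $R^2$ on the complement, which has probability at most $\delta$. Taking expectations gives the last claim. $\qquad\blacksquare$
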